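\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Pz}{\mathcal{P}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VB}{V^{\mathrm{B}}}

\title{Incentive Aware AI Audits:\\ A Sharp Characterisation of the Value of Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator who sees only the outputs of an AI service can still screen its providers, by selling licenses that are profitable exactly for the compliant ones. Singh et al.\ showed that one sample of evidence supports this \emph{perfect market outcome} (PMO) precisely when the non-compliant distributions form a closed convex set. A recent result of Ramdas implies that, for compact sets, a second sample removes the need for convexity. We determine what every further sample is worth. If the evidence takes $K$ values and $2\le m<n$, then any mechanism on $n$ samples can be replaced by a mechanism on $m$ samples that multiplies every provider's profit by one common factor, of order $K^{-1+1/(n-m+2)}$. This order is optimal for all $m$ and $n$, and for $m=2$ we obtain the optimal joint dependence on $n$ and $K$. On Polish evidence spaces, continuous licenses on two or more samples achieve PMO exactly for closed sets. With measurable licenses on an uncountable space, in contrast, each additional sample makes new requirements enforceable. This answers a question of Ramdas on sequential testability.
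\end{abstract}

\section{Introduction}

Oversight of AI services often rests on audits in which the regulator observes some outputs and nothing else. The provider knows whether the service meets the rules, and the regulator does not. \citet{singh} proposed to let the provider's own incentives settle the matter. The regulator charges an entry fee and offers a menu of licenses whose value depends on the evidence. The menu achieves a \emph{perfect market outcome} (PMO) if entry is profitable for every compliant provider and for no other. Their main theorem states that such a menu exists exactly when the set $\Pz$ of non-compliant evidence distributions is a \emph{credal set}, that is, closed and convex. This excludes typical checklists and worst-group requirements, and they single out this obstruction as the main remaining challenge.

That theorem concerns licenses which read one draw from the evidence distribution. An audit can collect several. In work on sequential testing, \citet{ramdas} showed that a bounded continuous function of two independent draws separates a weakly compact null hypothesis from any given distribution outside it. He also showed that on a countable space two draws separate whatever any number of draws can, and asked whether this holds in general. These results concern only whether a profit is positive. They do not say how much of a provider's incentive survives when a long audit is replaced by a short one.

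We therefore ask \emph{how much regulatory power each additional sample provides}. Our main result (Theorem~\ref{thm:value}) answers this for evidence with $K$ possible values: \textbf{for $2\le m<n$, an audit of size $m$ can reproduce all the incentives of an audit of size $n$, scaled down by a factor of order $K^{1-1/(n-m+2)}$, and no smaller factor suffices.} The credal characterisation is the boundary case $m=1$, where no finite factor suffices.

\textbf{Our Contributions.} We prove this exchange rate between audit sizes, with matching examples for every pair $2\le m<n$. For $m=2$ we show that the optimal factor is $K^{1-1/n}(1+n/\log_2K)^2$, up to constants independent of both $n$ and $K$. We also characterise implementability for every audit size (Theorem~\ref{thm:impl}). Its first two parts are modest extensions of the results of \citet{ramdas}. Its third part shows that, for measurable licenses, $n+1$ samples can enforce requirements that $n$ samples cannot, which answers his question in the negative.

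\section{Preliminaries}

We fix notation and recall the one-sample theory.

\textbf{Notation and problem formulation:} The evidence space $\cZ$ is a Polish space, and $\Delta(\cZ)$ is the set of its Borel probability measures with the weak topology. A provider privately knows its \emph{type} $P\in\Delta(\cZ)$. An audit of size $n$ observes $n$ independent draws from $P$, with joint law $P^n$. The entry fee $C$ and the market cap $R$ satisfy $0<C<R$, and we put $\kappa:=\min\{C,R-C\}$.

For a signed measure $\nu$ we write $\nu[f]=\int f\,d\nu$. Its total variation norm is $\|\nu\|$, which on a finite space is the sum of the absolute values of the entries. We use two standard facts. First, $\|P^n-Q^n\|\le n\|P-Q\|$. Second, if $\nu$ is a difference of two probability measures, then
\begin{equation}\label{eq:tv}
|\nu[\pi]|\le \tfrac R2\|\nu\|\qquad\text{whenever }0\le\pi\le R .
\end{equation}

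\subsection{Requirements and Credal Sets}

A \emph{requirement} is a map $\mathfrak R:\Delta(\cZ)\to\{0,1\}$, and $\Pz:=\{P:\mathfrak R(P)=0\}$ is its set of non-compliant types. A \emph{threshold rule} has the form $\mathfrak R(P)=\one[r(P)>\tau]$. Theorem~3.5 of \citet{singh} says that a requirement is implementable with one sample, in the sense of Definition~\ref{def:impl} below, if and only if $\Pz$ is a credal set. For threshold rules this holds at every $\tau$ if and only if $r$ is quasi-convex and lower semicontinuous.

\subsection{Mixtures of Audits}

Let $\mu$ be a finitely supported probability measure on $\Delta(\cZ)$ and let $Q$ be a type. We write
\[
M_n(\mu):=\sum_P\mu(P)\,P^n,\qquad D_n(\mu,Q):=\|M_n(\mu)-Q^n\| ,
\]
and omit the arguments when they are clear. Thus $D_n$ measures how well an audit of size $n$ distinguishes $Q$ from a type drawn once from $\mu$. Taking marginals shows that $D_1\le D_2\le\cdots$.

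\section{Incentive Aware Audits}

\subsection{Audit Mechanisms}

For $n=1$ and continuous licenses, the next two definitions give the model of \citet{singh}.

\begin{definition}[Mechanism]
An \emph{$n$-sample license} is a continuous function $\pi:\cZ^n\to[0,R]$. An \emph{$n$-sample mechanism} is a non-empty set $\Pi$ of such licenses. Its \emph{profit function} is
\[
v_\Pi(P):=\sup_{\pi\in\Pi}P^n[\pi]-C .
\]
\emph{Borel} licenses and mechanisms are defined in the same way, with Borel measurability in place of continuity.
\end{definition}

\begin{definition}[Implementability]\label{def:impl}
A license is \emph{obedient} if $P^n[\pi]\le C$ for all $P\in\Pz$. A mechanism \emph{implements} the requirement, or achieves PMO, if $v_\Pi\le0$ on $\Pz$ and $v_\Pi>0$ outside $\Pz$.
\end{definition}

Let $V_n$ be the profit function of the set of all obedient $n$-sample licenses, and let $\VB_n$ be its analogue for Borel licenses. So $V_n(Q)$ is the best profit that can be offered to $Q$ without attracting a non-compliant provider. Both functions are non-negative, since the constant $C$ is obedient. Both are non-decreasing in $n$, and they coincide when $\cZ$ is finite. A requirement is implementable with $n$ samples exactly when $V_n>0$ outside $\Pz$, and likewise in the Borel case.

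\begin{theorem}\label{thm:impl}
Let $n\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A requirement is implemented by an $n$-sample mechanism if and only if $\Pz$ is closed. A threshold rule is so implemented for every $\tau$ if and only if $r$ is lower semicontinuous.
\item If $Q$ is purely atomic, then for every requirement, $\VB_n(Q)>0$ implies $\VB_2(Q)>0$.
\item If $Q$ is not purely atomic, then some requirement with $Q\notin\Pz$ is implemented by a Borel mechanism on $n+1$ samples, although $\VB_n(Q)=0$. The set $\Pz$ can be taken countable, with each member having a bounded density with respect to $Q$.
\end{enumerate}
Hence the class of requirements implemented by Borel mechanisms stops growing at two samples if $\cZ$ is countable, and grows strictly with every further sample if $\cZ$ is uncountable.
\end{theorem}

For compact $\Pz$, sufficiency in (i) is due to \citet[Proposition~3.18]{ramdas}. For countable $\cZ$, part (ii) is his Proposition~3.17. Part (iii) shows that neither continuity in (i) nor atomicity in (ii) can be dropped.

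\subsection{The Value of Evidence}

Implementability records only the sign of the profit function. The following notion keeps the whole function.

\begin{definition}[Replication]
A mechanism $\Pi'$ \emph{replicates} a mechanism $\Pi$ \emph{at scale} $\gamma>0$ if $v_{\Pi'}(P)=\gamma\,v_\Pi(P)$ for every $P\in\Delta(\cZ)$.
\end{definition}

A replica has the same fee and cap. It admits the same providers and preserves all ratios between their profits.

\begin{theorem}\label{thm:value}
Let $\cZ$ have $K$ elements, where $2\le K<\infty$, and let $2\le m<n$. Put
\[
\Gamma_k:=K^{1-1/k}\Big(1+\frac{k}{\log_2K}\Big)^2 .
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every $n$-sample mechanism is replicated by an $m$-sample mechanism at scale
\[
\gamma=\frac{\kappa}{171\,R\,\Gamma_{n-m+2}} .
\]
Consequently $\gamma V_n\le V_m\le V_n$ for every requirement.
\item If $K\ge(4n^2)^n$, there are a finite set $\Pz$ and a type $Q$ with
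\[
V_n(Q)\ge 2^{-n-2}\kappa\qquad\text{and}\qquad V_m(Q)\le 4n^nR\,K^{-1+1/(n-m+2)} .
\]
\item For all $K\ge2$ and $n\ge3$, there are a finite set $\Pz$ and a type $Q$ with
\[
V_n(Q)\ge \kappa/11\qquad\text{and}\qquad V_2(Q)\le 128R/\Gamma_n .
\]
\end{enumerate}
Hence, for fixed $m$ and $n$, the best scale valid for all mechanisms has order $K^{-1+1/(n-m+2)}$ as $K\to\infty$. For $m=2$ it equals $1/\Gamma_n$ up to factors that depend only on $C/R$.
\end{theorem}

Theorem~\ref{thm:impl} is proved in Appendix~\ref{app:impl} and Theorem~\ref{thm:value} in Appendix~\ref{app:value}.

\textbf{Interpretation of the role of convexity.} \citet{singh} explain convexity through a provider who randomises between prohibited models. In a longer audit this can happen in two ways. If the model is drawn once from $\mu$, the audit has law $M_n(\mu)$, and every obedient license is unprofitable by linearity. If the model is redrawn at each query, the provider's type is the mixture $M_1(\mu)$, and it is treated as the requirement classifies that mixture. One sample cannot tell the two cases apart, so the regulator is forced to prohibit the mixture. From two samples onwards, prohibiting it is a policy choice.

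\textbf{Implications of Theorem~\ref{thm:value} for regulators.} On a finite evidence space, the second sample is the last one that changes which requirements can be enforced. Later samples change the size of the incentives. In the worst case, one extra sample multiplies the attainable profit by order $K^{2/3}$, for any fixed audit size $m\ge2$. These gains do not compound: two extra samples are worth order $K^{3/4}$, and three are worth order $K^{4/5}$. Since the factors grow with $K$, the guarantee for a short audit is strongest when the evidence is coarse.

\section{Towards Practical Audit Mechanisms}

We first record an explicit two-sample license, and then relate the theorems to hypothesis testing. The license uses the familiar unbiased estimate of a squared distance between mean vectors \citep{gretton,casalaina}.

\begin{lemma}\label{lem:quad}
Let $h_1,\dots,h_k$ be bounded Borel functions such that each $P\in\Pz$ has $|P[h_j]-Q[h_j]|\ge1$ for some $j$. Put
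\[
g(z,z'):=1-\sum_{j=1}^k\big(h_j(z)-Q[h_j]\big)\big(h_j(z')-Q[h_j]\big).
\]
Then $C+\kappa g/\|g\|_\infty$ is an obedient Borel license that gives $Q$ the profit $\kappa/\|g\|_\infty>0$. It is continuous if the $h_j$ are.
\end{lemma}

\begin{proof}
By independence, $P^2[g]=1-\sum_j(P[h_j]-Q[h_j])^2$. This equals $1$ at $Q$ and is at most $0$ on $\Pz$. The license takes values in $[C-\kappa,C+\kappa]\subseteq[0,R]$.
\end{proof}

\textbf{Connection to hypothesis testing:} An obedient license divided by $R$ is a test of $\Pz$ at level $C/R$, and tests are dual to mixtures of null distributions \citep{kraft,larsson}. In particular, if $\mu$ is supported on $\Pz$, then $M_n[\pi]\le C$ for every obedient $\pi$, and \eqref{eq:tv} gives
\begin{equation}\label{eq:dual}
\VB_n(Q)\le\tfrac R2\,D_n(\mu,Q).
\end{equation}
On the dual side, Theorem~\ref{thm:value}(i) comes from the following inequality for mixtures of product measures, proved in Appendix~\ref{app:ineq}.

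\begin{proposition}\label{prop:ineq}
In the setting of Theorem~\ref{thm:value}, every $\mu$ and $Q$ satisfy
\[
D_n(\mu,Q)\le169\,\Gamma_{n-m+2}\,D_m(\mu,Q).
\]
\end{proposition}

\textbf{Connection to sequential hypothesis testing:} A \emph{certificate of degree $k$} for $Q$ is a bounded measurable function $h$ on $\cZ^k$ with $\sup_{P\in\Pz}P^k[h]\le0<Q^k[h]$. \citet[Theorem~3.1]{ramdas} proved that, for $\alpha\in(0,1)$, a level-$\alpha$ sequential test of $\Pz$ with power one against every member of a class $\mathcal Q$ exists if and only if some countable family of functions contains a certificate for each $Q\in\mathcal Q$. We then call the pair $(\Pz,\mathcal Q)$ \emph{testable}. His Remark~3.5 asks whether degree two always suffices for testable pairs. In fact no fixed degree does.

\begin{corollary}\label{cor:degree}
Let $\cZ=[0,1]$ and let $Q$ be uniform. For every $n\ge3$ there is a countable null $\Pz$ of distributions with bounded densities such that $(\Pz,\{Q\})$ is testable and the least degree of a certificate for $Q$ is $n$. There is also a testable pair for which the least degrees are unbounded over $\mathcal Q$.
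\end{corollary}

\section{Worked Examples}

We revisit two cases that \citet{singh} use to illustrate the one-sample obstruction. Both calculations are exact.

\textbf{Three prohibited distributions.} Let $\Pz$ consist of the three permutations of $(0.35,0.35,0.3)$. Their average $Q$ is uniform, so $V_1(Q)=0$. Two draws differ with probability $0.665$ under each prohibited type, and with probability $2/3$ under $Q$. If $R\ge C/0.665$, the license $(C/0.665)\,\one[z\ne z']$ is therefore obedient and gives $Q$ the profit $C/399$.

\textbf{Checklists.} Suppose that compliance means $P[h_j]>\tau_j$ for $j=1,\dots,k$, where the $h_j:\cZ\to[0,1]$ are continuous. A compliant type $Q$ has slacks $s_j=Q[h_j]-\tau_j>0$. Lemma~\ref{lem:quad} applies to the functions $h_j/s_j$ and gives
\[
V_2(Q)\ge\frac{\kappa}{1+\sum_j s_j^{-2}} .
\]
This bound does not involve $K$. Structured requirements can thus be much cheaper to enforce than the worst cases of Theorem~\ref{thm:value}.

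\section{Related Work}

We compare our results with earlier work and identify the tools we borrow.

\textbf{Principal-agent testing and elicitation.} Licenses that deter null agents were studied by \citet{bates}. The PMO objective and its one-sample characterisation are due to \citet{singh}. \citet{casalaina} showed that several observations overcome convexity restrictions in property elicitation, and \citet{ramdasPA} uses two-observation contracts to elicit a bounded mean.

\textbf{Existence of tests.} The closest work is \citet{ramdas}, discussed above, which builds on \citet{ramA,ramB}. \citet{larsson} characterise fixed-sample testability for arbitrary hypotheses. \citet{boeken} show that weak closedness of the null characterises consistent finite-precision testing with uniform control of the type~I error. \citet{mccormack} studies the sample size needed for a single unbiased multinomial test, whereas a menu may use a different test for each alternative. \citet{ramB} and \citet{degenne} determine growth rates of evidence as the sample size tends to infinity. We know of no earlier sharp comparison, over all nulls, between two fixed sample sizes.

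\textbf{Limited independence.} For exchangeable laws, asymptotic independence of pairs implies that of $n$-tuples in the weak topology \citep{sznitman}. Proposition~\ref{prop:ineq} is a quantitative counterpart in total variation. Its proof combines the second-moment method for mixtures \citep{ingster} with a Schur-test reweighting and a truncation. Our examples use random polynomials \citep{joffe} and universal hashing \citep{carter}. The idea of twisting a linear construction by a field automorphism, used for Theorem~\ref{thm:value}(ii), comes from finite geometry; see \citet{kantor}.

\section{Discussion}

Convexity is the obstruction to PMO for audits of size one. For longer audits on a finite space, what remains is a loss in the size of incentives, and Theorem~\ref{thm:value} gives its worst-case order. On uncountable spaces the loss can be total at every audit size, by Theorem~\ref{thm:impl}(iii).

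Our results assume risk-neutral providers who know their type, and samples that are independent draws from that type. They do not cover providers who change their model in response to the audit. The replicating licenses come from a minimax argument, and we do not give an efficient algorithm for finding them. Finally, for $m\ge3$ our bounds match in $K$ only up to constants that depend on $n$. The joint dependence on $m$, $n$ and $K$ remains open.

\newpage
\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:impl}}\label{app:impl}

We begin with two tools that are also used in Appendix~\ref{app:value}. If a Borel set $B\subseteq\cZ^n$ has $P^n(B)=0$ for all $P\in\Pz$, then $C+\kappa\one_B$ is obedient, so
\begin{equation}\label{eq:refute}
\VB_n(Q)\ge\kappa\,Q^n(B).
\end{equation}
The second tool produces types that a short audit can hardly distinguish from the uniform one.

\begin{lemma}\label{lem:graph}
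Let $(f_\theta)_{\theta\in\Theta}$ be a finite family of maps between finite sets $X$ and $Y$, and let $\theta$ be uniform on $\Theta$. Let $U$ be uniform on $X\times Y$, and let $U_\theta$ be uniform on the graph of $f_\theta$. Suppose that $(f_\theta(x_1),\dots,f_\theta(x_m))$ is uniform on $Y^m$ for all but a fraction $\varepsilon$ of the tuples $(x_1,\dots,x_m)\in X^m$. Then $\|\E_\theta U_\theta^m-U^m\|\le2\varepsilon$.
\end{lemma}

\begin{proof}
Under both measures the inputs $(x_1,\dots,x_m)$ are uniform. The conditional laws of the outputs agree except on a fraction $\varepsilon$ of the inputs, where they differ by at most $2$ in norm.
\end{proof}

\subsection*{First Part: Continuous licenses}

$(\Rightarrow)$ On a separable metric space, $P_k\to P$ weakly implies $P_k^n\to P^n$ weakly \citep[Theorem~2.8]{billingsley}. So $v_\Pi$ is a supremum of continuous functions, and $\Pz=\{v_\Pi\le0\}$ is closed.

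$(\Leftarrow)$ Let $\Pz$ be closed and $Q\notin\Pz$. By the definition of the weak topology, there are bounded continuous $h_1,\dots,h_k$ such that the set $\{P:|P[h_j]-Q[h_j]|<1\text{ for all }j\}$ misses $\Pz$. Lemma~\ref{lem:quad} gives $V_n(Q)\ge V_2(Q)>0$.

The statement on threshold rules follows, because $r$ is lower semicontinuous exactly when all the sets $\{r\le\tau\}$ are closed. \qed

\subsection*{Second Part: Purely atomic types}

Let $\pi$ be an obedient Borel license with $v:=Q^n[\pi]-C>0$. For $P\in\Pz$, \eqref{eq:tv} gives $v\le\frac{Rn}2\|P-Q\|$. Hence $\|P-Q\|\ge\varepsilon:=2v/(Rn)$.

Choose a finite non-empty set $F\subseteq\cZ$ with $Q(F^c)\le\varepsilon/4$, and put $d(P):=\sum_{z\in F}|P(\{z\})-Q(\{z\})|$. Since $P(F^c)\le Q(F^c)+d(P)$, every $P\in\Pz$ satisfies
\[
\varepsilon\le d(P)+P(F^c)+Q(F^c)\le 2d(P)+\varepsilon/2 .
\]
So $d(P)\ge\varepsilon/4$, and Lemma~\ref{lem:quad} applies to the functions $(4|F|/\varepsilon)\one_{\{z\}}$, $z\in F$. \qed

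\subsection*{Third Part: Types that are not purely atomic}

Let $A$ be the countable set of atoms of $Q$, and let $\eta:=Q(A^c)>0$. Write $\F_q$ for the field with $q$ elements. Let $\Omega:=\prod_{j\ge2}(\F_{2^j}\times\F_{2^j})$, a compact metrisable space, and let $U$ be the product of the uniform measures on its factors.

Any two standard Borel spaces with atomless probability measures are related by a measure-preserving Borel isomorphism \citep[Theorem~17.41]{kechris}. Statement (iii) involves only the Borel structure. We may therefore assume that $\cZ$ is the topological disjoint union of the discrete space $A$ and $\Omega$, and that $Q=Q|_A+\eta U$.

For $j\ge2$ and a polynomial $p$ of degree less than $n$ over $\F_{2^j}$, obtain $U_{j,p}$ from $U$ by replacing the factor with index $j$ by the uniform measure on the graph of $p$. Let $\Pz$ consist of all the types
\[
P_{j,p}:=Q|_A+\eta\,U_{j,p}.
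\]
This set is countable and does not contain $Q$. The density of $P_{j,p}$ with respect to $Q$ is at most $2^j$.

\paragraph{Claim 1: $\VB_n(Q)=0$.} Fix $j$ and let $p$ have independent uniform coefficients. By interpolation, the values of $p$ at any $k\le n$ distinct points are jointly uniform. The factors with index other than $j$ are unchanged, so Lemma~\ref{lem:graph} gives
\[
\|\E_pU_{j,p}^k-U^k\|\le 2\tbinom n2 2^{-j}\qquad(k\le n).
\]
Conditioning on which samples fall in $\Omega$, we obtain the same bound for $\|\E_pP_{j,p}^n-Q^n\|$. Now apply \eqref{eq:dual} and let $j\to\infty$.

\paragraph{Claim 2: $\VB_{n+1}(Q)>0$.} Let $B_{j,p}\subseteq\Omega^{n+1}$ be the event that the coordinates with index $j$ of all $n+1$ samples lie on the graph of $p$. Put $B:=\Omega^{n+1}\setminus\bigcup_{j,p}B_{j,p}$. Then $P_{j,p}^{n+1}(B)=0$ for all $j$ and $p$. There are $2^{jn}$ polynomials for each $j$, so
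\[
U^{n+1}(B)\ge1-\sum_{j\ge2}2^{jn}\,2^{-j(n+1)}=\tfrac12 .
\]
By \eqref{eq:refute}, $\VB_{n+1}(Q)\ge\kappa\eta^{n+1}/2$.

\paragraph{Claim 3: $\VB_{n+1}(Q')>0$ for every other $Q'\notin\Pz$.} Every continuous function on $\Omega$ is a uniform limit of functions of finitely many coordinates. Since each $j$ contributes finitely many types, listing $\Pz$ in order of increasing $j$ gives a sequence that converges weakly to $Q$. Thus $\Pz\cup\{Q\}$ is closed. The First Part, applied to this set, gives a two-sample license that is obedient for $\Pz$ and profitable for $Q'$.

The three claims prove (iii). The last sentence of the theorem follows from (ii) and (iii): all measures on a countable space are purely atomic, and every uncountable Polish space carries an atomless probability measure. \qed

\subsection*{Proof of Corollary~\ref{cor:degree}}

The maps $\pi\mapsto\pi-C$ and $h\mapsto C+\kappa h/\|h\|_\infty$ show that $Q$ has a certificate of degree $k$ if and only if $\VB_k(Q)>0$. Theorem~\ref{thm:impl}(iii), with $n-1$ in place of $n$, gives the first statement.

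For the second, take disjoint non-degenerate intervals $I_n\subseteq[0,1]$ for $n\ge3$, and let $Q_n$ be uniform on $I_n$. The same theorem gives a null $\mathcal P_n$, whose members are concentrated on $I_n$, against which $Q_n$ has least degree $n$. Multiplying a certificate of degree $n$ by the indicator of $(I_n)^n$ makes it a certificate against $\Pz:=\bigcup_k\mathcal P_k$. Enlarging the null cannot lower the least degree. So $(\Pz,\{Q_n:n\ge3\})$ is testable, and $Q_n$ has least degree $n$. \qed

\section{Proof of Proposition~\ref{prop:ineq}}\label{app:ineq}

We first compare $n$ samples with two, and then reach general $m$ by conditioning. The main idea is to reweight the outcomes so that the covariance of the random type is small in every direction. Identify $\cZ$ with $\{1,\dots,K\}$ and write $|\cdot|$ for the Euclidean norm of a vector or tensor. Let $P$ be a random type with law $\mu$, and put
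\[
\bar P:=\E P,\qquad x:=P-\bar P,\qquad \Sigma:=\E[xx^\top]=M_2-\bar P^2,\qquad\delta:=\sum_{i,j}|\Sigma_{ij}| .
\]
Let $\rho:=K^{1/(2n)}-1$, so that $(1+\rho)^n=\sqrt K$.

\paragraph{Claim 1: $\|M_n-\bar P^n\|\le3K\delta/\rho^2$.} If $\delta=0$, then $x=0$ almost surely and there is nothing to prove. Otherwise $w_i:=\delta^{-1}\sum_j|\Sigma_{ij}|$ defines a probability vector. If $w_i=0$, then $\Sigma_{ii}=0$ and $x_i=0$ almost surely. Put $y_i:=x_i/\sqrt{w_i}$, with $y_i:=0$ when $w_i=0$. Given $\xi\in\mathbb R^K$, define $\zeta_i:=\xi_i/\sqrt{w_i}$ with the same convention. Then
\begin{equation}\label{eq:schur}
\E\langle\xi,y\rangle^2=\sum_{i,j}\Sigma_{ij}\zeta_i\zeta_j
\le\sum_{i,j}|\Sigma_{ij}|\,\frac{\zeta_i^2+\zeta_j^2}{2}
=\delta\sum_iw_i\zeta_i^2\le\delta|\xi|^2 .
\end{equation}
Apply this to the coordinate vectors, and then to an independent copy $y'$ of $y$. We obtain
\begin{equation}\label{eq:moments}
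\E|y|^2\le K\delta,\qquad \E\langle y,y'\rangle^2\le K\delta^2 .
\end{equation}
Let $A:=\{|y|\le\rho\}$ and $A':=\{|y'|\le\rho\}$. By Markov's inequality, $\Pr(A^c)\le K\delta/\rho^2$. We next show that the tensors $T_k:=\E[\one_A\,x^{\otimes k}]$ satisfy
\begin{equation}\label{eq:Tk}
\|T_k\|\le\rho^{k-2}\sqrt K\,\delta\qquad(k\ge1).
\end{equation}
Since the weights $w_{i_1}\cdots w_{i_k}$ sum to one, the Cauchy--Schwarz inequality gives
\[
\|T_k\|=\sum_{i_1,\dots,i_k}\sqrt{w_{i_1}\cdots w_{i_k}}\;\big|\E[\one_A\,y_{i_1}\cdots y_{i_k}]\big|\le\big|\E[\one_A\,y^{\otimes k}]\big| .
\]
For $k\ge2$, we use $|\langle y,y'\rangle|\le\rho^2$ on $A\cap A'$, together with \eqref{eq:moments}:
\[
\big|\E[\one_A\,y^{\otimes k}]\big|^2=\E\big[\one_A\one_{A'}\langle y,y'\rangle^k\big]\le\rho^{2(k-2)}K\delta^2 .
\]
For $k=1$, we have $\E[\one_Ay]=-\E[\one_{A^c}y]$ because $\E y=0$. For every unit vector $\xi$, Cauchy--Schwarz and \eqref{eq:schur} give
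\[
\big|\E[\one_{A^c}\langle\xi,y\rangle]\big|\le\sqrt{\Pr(A^c)\,\delta}\le\sqrt K\,\delta/\rho .
\]
This proves \eqref{eq:Tk}.

On $A^c$ we use $\|P^n-\bar P^n\|\le2$. On $A$ we expand $(\bar P+x)^{\otimes n}-\bar P^{\otimes n}$. For each $k\ge1$ there are $\binom nk$ terms with $k$ factors $x$ and $n-k$ factors $\bar P$, and the expectation of each over $A$ has norm $\|T_k\|$. Therefore
\[
\|M_n-\bar P^n\|\le2\Pr(A^c)+\sum_{k=1}^n\binom nk\|T_k\|
\le\frac{2K\delta}{\rho^2}+\frac{(1+\rho)^n\sqrt K\,\delta}{\rho^2}=\frac{3K\delta}{\rho^2}.
\]

\paragraph{Claim 2: $D_n\le84\,\Gamma_nD_2$ for all $n\ge3$, $\mu$ and $Q$.} Put $t:=(\ln K)/(2n)$, so that $\rho=e^t-1$. Since $e^t-1\ge t$ and $2/\ln2<3$,
\[
\frac K{\rho^2}=K^{1-1/n}\Big(1+\frac1{e^t-1}\Big)^2\le K^{1-1/n}\Big(1+\frac{2n}{\ln K}\Big)^2\le9\,\Gamma_n .
\]
Also $n\rho\le(1+\rho)^n=\sqrt K$, so $n\le3\sqrt{\Gamma_n}\le3\Gamma_n$. Finally, $\|\bar P-Q\|=D_1\le D_2$, and hence $\delta\le D_2+\|Q^2-\bar P^2\|\le3D_2$. By Claim~1,
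\[
D_n\le\|M_n-\bar P^n\|+n\|\bar P-Q\|\le27\,\Gamma_n\cdot3D_2+3\,\Gamma_nD_2=84\,\Gamma_nD_2 .
\]

\paragraph{Completing the proof.} Claim~2 covers $m=2$, so let $m\ge3$. For $z\in\cZ^{m-2}$ with $M_{m-2}(z)>0$, let $\mu_z(P):=\mu(P)P^{m-2}(z)/M_{m-2}(z)$ be the posterior law of the type. For every $j\ge1$ we have $M_{m-2+j}(z,\cdot)=M_{m-2}(z)\,M_j(\mu_z)$, and so
\[
H_j:=\sum_zM_{m-2}(z)\,D_j(\mu_z,Q)=\|M_{m-2+j}-M_{m-2}\otimes Q^j\| .
\]
By the triangle inequality, $|H_j-D_{m-2+j}|\le D_{m-2}\le D_m$. In particular $H_2\le2D_m$. Put $k:=n-m+2\ge3$. Claim~2, applied to each $\mu_z$, gives $H_k\le84\,\Gamma_kH_2$. Thus
\[
D_n\le D_m+H_k\le(1+168\,\Gamma_k)D_m\le169\,\Gamma_kD_m ,
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}

\subsection*{First Part: Replication}

Put $\Gamma:=\Gamma_{n-m+2}$ and $\Lambda:=85R\Gamma$. Let $G$ be the cube of all functions $g:\cZ^m\to[-\Lambda,\Lambda]$. Fix an $n$-sample license $\pi$ and a type $Q$. We claim that some $g\in G$ satisfies
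\begin{equation}\label{eq:minorant}
(P^m-Q^m)[g]\le(P^n-Q^n)[\pi]\qquad\text{for all }P\in\Delta(\cZ).
\end{equation}
Each constraint defines a closed subset of the compact set $G$, so it suffices to satisfy the constraints for a finite set of types. For $g\in G$ and a probability measure $\mu$ on that finite set, put
\[
\Phi(g,\mu):=(M_m(\mu)-Q^m)[g]-(M_n(\mu)-Q^n)[\pi].
\]
By \eqref{eq:tv} and Proposition~\ref{prop:ineq},
\[
\min_{g\in G}\Phi(g,\mu)\le-\Lambda D_m(\mu,Q)+\tfrac R2D_n(\mu,Q)\le0 .
\]
The function $\Phi$ is affine in each argument, and both arguments range over polytopes. Von Neumann's minimax theorem therefore gives $g\in G$ with $\Phi(g,\mu)\le0$ for all $\mu$. Taking point masses for $\mu$ proves the claim.

With $g$ as in \eqref{eq:minorant}, define
\[
\pi_Q:=C+\gamma\big(g-Q^m[g]+Q^n[\pi]-C\big).
\]
The bracket is bounded in absolute value by $2\Lambda+R\le171R\Gamma=\kappa/\gamma$. So $\pi_Q$ takes values in $[0,R]$ and is an $m$-sample license. By \eqref{eq:minorant},
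\[
P^m[\pi_Q]-C\le\gamma\,(P^n[\pi]-C)\quad\text{for all }P,\qquad\text{with equality at }P=Q .
\]
Hence $\Pi':=\{\pi_Q:\pi\in\Pi,\ Q\in\Delta(\cZ)\}$ satisfies $v_{\Pi'}=\gamma v_\Pi$.

If $\Pi$ is the set of all obedient $n$-sample licenses, then any replica at scale $\gamma$ has non-positive profit on $\Pz$, so it consists of obedient licenses. This gives $V_m\ge\gamma V_n$. The same argument applies at any scale, so the examples in (ii) and (iii) bound every scale that is valid for all mechanisms. \qed

\subsection*{Second Part: Optimality for every pair of audit sizes}

Put $\ell:=n-m$, and let $q$ be the largest power of two with $q^{\ell+2}\le K$. Since $\ell+2\le n$, we have
\[
q>\tfrac12K^{1/(\ell+2)}\ge2n^2 .
\]
Write $\F:=\F_q$, and fix $S\subseteq\F$ with $q/2$ elements. For $s\in\F$, define $\sigma_s(y):=y^2$ if $s\in S$ and $\sigma_s(y):=y$ otherwise. Each $\sigma_s$ is an additive bijection of $\F$, because $\F$ has characteristic two.

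Let $\Theta$ be the set of pairs $\theta=(p,u)$, where $p$ is a polynomial over $\F$ of degree less than $m$ and $u\in\F^\ell$. It is an $\F$-vector space of dimension $n$. Take $X:=\F\times\F^\ell$ and $Y:=\F$, and define
\[
f_\theta(s,b):=\sigma_s(p(s))+u\cdot b .
\]
Regard $X\times Y$, which has $q^{\ell+2}$ points, as a subset of $\cZ$. In the notation of Lemma~\ref{lem:graph}, let $Q:=U$ and $\Pz:=\{U_\theta:\theta\in\Theta\}$.

Let $x_i=(s_i,b_i)$, $i=1,\dots,n$, be independent uniform inputs. For $k\le n$, the map
\[
e_k:\Theta\to\F^k,\qquad e_k(\theta):=(f_\theta(x_1),\dots,f_\theta(x_k)),
\]
is a homomorphism of additive groups.

\paragraph{Claim 1: $e_m$ fails to be surjective with probability at most $2(m+1)^mq^{-\ell-1}$.} For $i\le m$, let $i^*$ be the first index with $s_{i^*}=s_i$, and call $i$ a \emph{repeat} if $i^*<i$.

Suppose that the vectors $b_i-b_{i^*}$, taken over all repeats $i$, are linearly independent. Given $(y_1,\dots,y_m)\in\F^m$, choose $u$ with $u\cdot(b_i-b_{i^*})=y_i-y_{i^*}$ for every repeat. By interpolation, choose $p$ with $\sigma_{s_i}(p(s_i))=y_i-u\cdot b_i$ for every index that is not a repeat. Then $e_m(p,u)=(y_1,\dots,y_m)$. So $e_m$ is surjective in this case.

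Given the earlier inputs, each index is a repeat with probability at most $m/q$. So there are exactly $j$ repeats with probability at most $\binom mj(m/q)^j$. Given $s_1,\dots,s_m$, the $j$ difference vectors are independent and uniform on $\F^\ell$. They are linearly dependent with probability at most $\sum_{i=0}^{j-1}q^{i-\ell}\le2q^{j-1-\ell}$. The failure probability is therefore at most
\[
\sum_{j\ge1}\binom mj\Big(\frac mq\Big)^j\,2q^{j-1-\ell}\le2(m+1)^mq^{-\ell-1}.
\]

\paragraph{Claim 2: $e_n$ has a non-trivial kernel with probability at least $2^{-n-1}$.} Condition on the event that $s_1,\dots,s_{n-1}\notin S$ and $s_n\in S$, which has probability $2^{-n}$. The inputs remain independent, and $e_{n-1}$ is now $\F$-linear. Since $\dim\Theta=n$, we can choose a non-zero $\theta_0=(p_0,u_0)$ in its kernel, as a function of $x_1,\dots,x_{n-1}$.

If $s_1,\dots,s_m$ are distinct, then $u_0\ne0$, since otherwise $p_0$ would be a non-zero polynomial of degree less than $m$ with $m$ roots. If $b_1,\dots,b_\ell$ are linearly independent, then $p_0\ne0$, since otherwise $u_0\cdot b_i=0$ for $i\le\ell$ would force $u_0=0$. Here we used $m,\ell\le n-1$. These two conditions fail with probability at most $m(m-1)/q$ and $2/q$, respectively.

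When both hold, $p_0(s_n)=0$ has probability at most $2(m-1)/q$, and $u_0\cdot b_n=0$ has probability $1/q$. The four bounds add up to $(m^2+m+1)/q\le n^2/q\le1/2$. So, with conditional probability at least $1/2$, the element
\[
\lambda:=\frac{u_0\cdot b_n}{p_0(s_n)^2}
\]
is defined and non-zero. Then $e_{n-1}(\lambda\theta_0)=0$ by linearity, and
\[
f_{\lambda\theta_0}(x_n)=\lambda^2p_0(s_n)^2+\lambda\,(u_0\cdot b_n)=2\lambda\,(u_0\cdot b_n)=0 .
\]
Thus $\lambda\theta_0$ is a non-zero element of the kernel of $e_n$.

\paragraph{Completing the proof.} A surjective homomorphism of finite groups maps the uniform measure to the uniform measure. By Claim~1, Lemma~\ref{lem:graph} and \eqref{eq:dual},
\[
V_m(Q)\le2R(m+1)^mq^{-\ell-1}\le4R\,(m+1)^m2^{\ell}K^{-\frac{\ell+1}{\ell+2}}\le4n^nR\,K^{-1+\frac1{\ell+2}} .
\]
Let $B$ be the set of $n$-tuples of evidence that do not all lie on the graph of a single $f_\theta$. It has probability zero under every type in $\Pz$. Under $Q^n$, the outputs are uniform on $\F^n$ and independent of the inputs, and the sample lies in $B$ exactly when the outputs fall outside the image of $e_n$. Since $\Theta$ has $q^n$ elements, this image covers at most half of $\F^n$ whenever the kernel is non-trivial. Claim~2 gives $Q^n(B)\ge2^{-n-2}$, and \eqref{eq:refute} gives $V_n(Q)\ge2^{-n-2}\kappa$. \qed

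\subsection*{Third Part: Optimality for two samples, uniformly in $n$ and $K$}

\paragraph{Case 1: $K\ge5$.} Let $d$ be the largest even integer with $2^d<K$, so that $d\ge2$ and $2^d\ge K/4$. Put
\[
a:=\Big\lceil\frac{d+1}n\Big\rceil,\qquad b:=d-a,\qquad\eta:=\min\Big\{1,\frac{2(d+1)}n\Big\}.
\]
Since $(d+1)/3\le d/2$ and $d/2$ is an integer, we have $1\le a\le d/2\le b$. Take $X:=\F_{2^b}$ and $Y:=\F_2^a$, and fix an $\F_2$-linear surjection $L:X\to Y$. For $\theta=(u,v)\in X\times Y$, let $f_\theta(x):=L(ux)+v$.

Regard $X\times Y$ as a subset of $\cZ$, and pick a point $*\in\cZ$ outside it. With $U$ and $U_\theta$ as in Lemma~\ref{lem:graph}, and $\delta_*$ the point mass at $*$, define
\[
Q:=(1-\eta)\delta_*+\eta U,\qquad P_\theta:=(1-\eta)\delta_*+\eta U_\theta,\qquad\Pz:=\{P_\theta:\theta\in X\times Y\}.
\]

Let $\theta$ be uniform. Given $u$, each value $f_\theta(x)$ is uniform, so $\E_\theta U_\theta=U$. For $x\ne x'$, the difference $f_\theta(x)-f_\theta(x')=L(u(x-x'))$ is uniform and depends only on $u$. Hence $(f_\theta(x),f_\theta(x'))$ is uniform on $Y^2$. By Lemma~\ref{lem:graph},
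\[
\|\E_\theta P_\theta^2-Q^2\|=\eta^2\,\|\E_\theta U_\theta^2-U^2\|\le2\eta^2\,2^{-b}.
\]
Since $a\le1+d/n$, we have $2^{-b}\le2\,(2^{-d})^{1-1/n}\le8K^{-1+1/n}$. Since $\log_2K>d\ge2$, we have $\eta(1+n/\log_2K)\le1+2(d+1)/d\le4$. So \eqref{eq:dual} gives
\[
V_2(Q)\le R\,\eta^2\,2^{-b}\le128R/\Gamma_n .
\]

Let $B$ be the set of $n$-tuples whose entries do not all lie in the support of a single $P_\theta$. A union bound over the $2^d$ values of $\theta$ gives
\[
Q^n(B^c)\le2^d\,(1-\eta+\eta2^{-a})^n .
\]
If $\eta=1$, this equals $2^{d-an}\le1/2$. If $\eta<1$, it is at most $2^de^{-n\eta/2}=2^de^{-d-1}\le1/2$. By \eqref{eq:refute}, $V_n(Q)\ge\kappa/2$.

\paragraph{Case 2: $2\le K\le4$.} Label two points of $\cZ$ as $0$ and $1$. Let $Q$ be Bernoulli$(1/n)$, and let $\Pz$ consist of Bernoulli$(0)$ and Bernoulli$(2/n)$. The uniform measure on $\Pz$ has $D_2=4/n^2$. Since $\Gamma_n\le4(1+n)^2\le8n^2$, \eqref{eq:dual} gives $V_2(Q)\le2R/n^2\le16R/\Gamma_n$.

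Let $B$ be the event that exactly one sample equals $1$. Then $Q^n(B)=(1-1/n)^{n-1}\ge1/e$. Under the two non-compliant types, $B$ has probabilities $0$ and
\[
\beta:=2\Big(1-\frac2n\Big)^{n-1}=2\Big(1-\frac1{n-1}\Big)^{n-1}Q^n(B)\le\frac2e\,Q^n(B).
\]
The license $C+\kappa(\one_B-\beta)$ is therefore obedient, and $V_n(Q)\ge\kappa\,e^{-1}(1-2/e)>\kappa/11$. \qed

\end{document}
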